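# Sharp Lower Bounds for the Stability of Weakly Efficient Solution Sets in Optimization with Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how stable a large weakly efficient solution set can be under uniform perturbations of the objective. The feasible set is a fixed compact metric space, and the objective is continuous with compact values in $\mathbb R^m$, $m\ge2$, ordered by a closed convex pointed cone with nonempty interior. We first show that, up to constants in the modulus, a compact set is the solution set of a problem with modulus of stability $\omega$ if and only if it carries a finite measure giving mass at least $\delta^{m-1}$ to its balls of radius $\omega(\delta)$ for small $\delta$. The problem can be taken single-valued when $m\ge3$, but not always when $m=2$. Secondly, we give an exact integral criterion for cone-convex problems on a convex body in $\mathbb R^n$, $n\ge m$, whose solution set has positive volume. For such solution sets the critical Hölder exponent is $(m-1)/n$ in general, and it is attained. For cone-convex problems it is $(m-1)/(2n-m+1)$, and it is not attained.

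**Key words:** Essential Weakly Efficient Solution, Modulus of Stability, Minkowski Dimension, Macbeath Region.

**AMS (MOS) subject classification:** 90C29, 90C31.

## 1 Introduction and Preliminaries

The aim of this paper is to find the quantitative limits of the stability theory of Luo [10]. She showed that the weakly efficient solution set of a set-valued problem is stable for a residual set of objectives, and that it is stable whenever it is a singleton. We ask which sets can take the place of the singleton, and at what rate. We first prove a lower bound for the modulus of stability that holds for every problem (Theorem 2.1). We then show that this bound is the only obstruction, up to constants (Theorem 3.1). Finally, we prove a stronger bound, again exact, for cone-convex problems with solution sets of positive volume in $\mathbb R^n$, $n\ge m$ (Theorem 4.1).

Essential solutions and essential sets are studied qualitatively in [10, 12, 13]. Sufficient conditions for Hölder stability are given in [2] and, for scalar problems, in [9]. We know of no earlier lower bound for the modulus in terms of the solution set alone, and no earlier description of the attainable moduli. The sources of our tools are credited where the tools are used.

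Let $X$ be a compact metric space and $V\subset X$ a nonempty compact set. Let $Y=\mathbb R^m$, $m\ge 2$, be ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\ne\emptyset$, and put
$$d=m-1 .$$
We consider the problem

(MP) $\quad\min_{\operatorname{int}C}F(x)$ s.t. $x\in V$.

In [10] the set $V$ is given by a set-valued constraint. That constraint is not perturbed, and it matters only through the compactness of $V$.

Let $M$ be the space of continuous maps $F:X\to2^Y$ with nonempty compact values. Its metric is $\rho(F,F')=\sup_x\operatorname{haus}(F(x),F'(x))$, where haus is the Hausdorff distance.

**Definition 1.1:** A point $x\in V$ is a weakly efficient solution if $(y-F(V))\cap\operatorname{int}C=\emptyset$ for some $y\in F(x)$. The set of these points is $S(F)$.

**Definition 1.2:** The modulus of stability of $F\in M$ is
$$\omega_F(\delta)=\sup\{\operatorname{haus}(S(F),S(F')):F'\in M,\ \rho(F,F')\le\delta\}.$$
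A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$.

Thus $S(F)$ is stable in the sense of [10] exactly when $\omega_F(0+)=0$. By [10, Theorem 3.1], this is also equivalent to $F$ being essential.

We write $B(x,r)$ for a closed ball, and $N(K,r)$ for the largest number of points of $K$ with mutual distances at least $r$. The letters $A,c$ denote positive constants that depend on the fixed data and may change from line to line.

We use the scalarization of Gerth and Weidner [6]. Fix $e\in\operatorname{int}C$ and a hyperplane $H\cong\mathbb R^d$ with $H\cap C=\{0\}$. Let $P$ be the projection onto $H$ along $e$, and put
$$\xi(y)=\min\{t:te-y\in C\}.$$
The function $\xi$ is sublinear and $C$-monotone. It satisfies $\xi(y+te)=\xi(y)+t$, and it is negative exactly on $-\operatorname{int}C$.

Changing the norm of $Y$ only rescales $\delta$ by bounded factors, so we take $\|y\|=\max\{\xi(y),\xi(-y)\}$. We give $H$ a Euclidean norm such that
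$$\kappa|s|\le\xi(s)\le|s|\qquad(s\in H)$$
for some $0<\kappa\le1$. For $s\in H$ define
$$u_F(x,s)=\min_{y\in F(x)}\xi(y-s),\qquad \varphi_F(s)=\min_{x\in V}u_F(x,s),$$
$$\Gamma_F(s,\delta)=\{x\in V:u_F(x,s)\le\varphi_F(s)+\delta\},\qquad\Gamma_F(s)=\Gamma_F(s,0).$$
The function $u_F$ is continuous and 1-Lipschitz in $s$, and $|u_F-u_{F'}|\le\rho(F,F')$.

**Lemma 1.1:** *$S(F)=\bigcup_{s\in H}\Gamma_F(s)=\bigcup_{s\in PF(V)}\Gamma_F(s)$. In particular, $S(F)$ is nonempty and compact.*

**Proof:** A minimizer $y$ of $\xi(\cdot-s)$ on $F(V)$ satisfies $(y-F(V))\cap\operatorname{int}C=\emptyset$. Conversely, let $y=s+te\in F(V)$ have this property, with $s=Py$. Then $\xi(y'-s)=\xi(y'-y)+t\ge t=\xi(y-s)$ for all $y'\in F(V)$. Compactness follows from the compactness of $PF(V)$ and the continuity of $u_F$. □

## 2 Modulus of the Weakly Efficient Solution Mapping

**Lemma 2.1:** *Let $F\in M$ and $\delta,r>0$.*

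(1) *If $r>\omega_F(2\delta)$, then for every $x\in S(F)$ there is $s\in PF(V)$ with $\Gamma_F(s,\delta)\subset B(x,r)$.*

(2) *Suppose that every set $\Gamma_F(s,2\delta)$ lies within distance $r$ of $S(F)$, and that every ball $B(x,r)$, $x\in S(F)$, contains one of these sets. Then $\omega_F(\delta)\le r$.*

**Proof:** (1) Put $r_0=\omega_F(2\delta)$. Take a continuous $\chi:X\to[0,1]$ equal to 1 on $B(x,r_0)$ and to 0 outside $B(x,r)$, and let $F'=F+2\delta\chi e$. Then $S(F')$ contains a point $z\in B(x,r_0)$, and $z\in\Gamma_{F'}(s)$ for some $s\in PF'(V)=PF(V)$. For $z'\in V\setminus B(x,r)$ we get
$$u_F(z',s)=u_{F'}(z',s)\ge u_F(z,s)+2\delta>\varphi_F(s)+\delta .$$

(2) If $\rho(F,F')\le\delta$, then $\emptyset\ne\Gamma_{F'}(s)\subset\Gamma_F(s,2\delta)$ for all $s$. Apply Lemma 1.1. □

**Theorem 2.1:** *For every $F\in M$ there is a finite Borel measure $\mu$ on $S(F)$ such that*
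$$\mu\big(B(x,\omega_F(2\delta))\big)\ge\delta^{m-1}\qquad(x\in S(F),\ 0<\delta\le1).$$

**Proof:** The map $\Gamma_F(\cdot)$ is upper semicontinuous with nonempty compact values, so it has a Borel selection $\gamma$. Let $\mu$ be the image under $\gamma$ of Lebesgue measure on the 1-neighborhood of $PF(V)$ in $H$.

For $r>\omega_F(2\delta)$ take $s$ as in Lemma 2.1(1). If $|s'-s|\le\delta/2$, then $\gamma(s')\in\Gamma_F(s,\delta)\subset B(x,r)$. Hence $\mu(B(x,r))\ge c\delta^d$. Let $r\downarrow\omega_F(2\delta)$ and divide $\mu$ by $c$. □

**Corollary 2.1:** *If $X\subset\mathbb R^n$ and $S(F)$ has positive Lebesgue measure, then $\omega_F(\delta)\ge c\,\delta^{(m-1)/n}$ for $0<\delta\le1$.*

**Proof:** Theorem 2.1 gives $N(S(F),r)\le A\delta^{-d}$ for $r>2\omega_F(2\delta)$. On the other hand, $N(S(F),r)\ge cr^{-n}$. □

**Remark 2.1:** The proof uses only perturbations of the form $F+\chi e$ with scalar $\chi$. So the bound also holds for single-valued problems under single-valued perturbations.

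## 3 Weakly Efficient Solution Set with a Prescribed Modulus

In this section $K\subset V$ is nonempty and compact. The first lemma is a form of the nested cubes of Christ [4]; see also [8].

**Lemma 3.1:** *There are a compact set $\Sigma\subset\mathbb R$, a continuous surjection $\pi:\Sigma\to K$ and a Borel right inverse $t$ of $\pi$ with the following property. For all $x\in K$ and $r>0$ there are $z\in K$ and a closed interval $I$ such that*
$$t(B(z,r)\cap K)\subset I,\qquad\pi(I\cap\Sigma)\subset B(x,70r).$$

**Proof:** Fix $j_0$ with $8^{-j_0}>\operatorname{diam}K$. Choose maximal $8^{-j}$-separated sets $N_{j_0}\subset N_{j_0+1}\subset\cdots$ in $K$. Give each point of $N_{j+1}$ a nearest point of $N_j$ as its parent.

Let $\Sigma$ be the space of sequences $(z_j)$ in which $z_j$ is the parent of $z_{j+1}$. Embed $\Sigma$ in $\mathbb R$ by nested closed intervals, so that every cylinder $\{z_j=z\}$ is the trace of an interval. The map $\pi((z_j))=\lim z_j$ is continuous and onto, and the limit is within $\frac87 8^{-j}$ of $z_j$. The function $t(x)=\min\pi^{-1}(x)$ is lower semicontinuous.

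If the limit is within $\frac148^{-j}$ of $z\in N_j$, then $z_{j+1}$ is within $(\frac14+\frac17)8^{-j}<\frac128^{-j}$ of $z$. Hence $z_j=z$.

If $70r\ge\operatorname{diam}K$, take $I\supset\Sigma$. Otherwise choose $j$ with $4r\le8^{-j}<32r$, a point $z\in N_j$ within $8^{-j}$ of $x$, and the interval of the cylinder $\{z_j=z\}$. □

Write $K_I=t^{-1}(I)$. The next lemma produces single-valued problems. It is a quantitative existence result for maps with a dense set of one-point fibres; for such maps in general see [3].

**Lemma 3.2:** *Let $d\ge2$, let $\mu$ be a Borel probability measure on $K$, and let $\omega$ be a modulus. There is a continuous $g:K\to H$ with the following property. Whenever $I$ is an interval, $\delta>0$ and $\mu(K_I)\ge\delta^d$, there is $z\in K$ such that, for all $x\in K$,*
$$|g(x)-g(z)|<\delta/64\ \Longrightarrow\ \operatorname{dist}(x,K_I)\le\omega(\delta).$$

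**Proof:** We map most of $K$ to the ends of a tree in $H$. The remainder is passed to smaller trees attached along the edges.

*Step 1: the model tree.* This is a variant of the familiar H-tree. Let $e_1,\dots,e_d$ be an orthonormal basis of $H$, with indices read modulo $d$, and put $b_k=2^{-k/d}+4^{-k/d}$. For a word $w=w_1\dots w_n$ in the letters $\pm1$ put $p_w=\sum_{k\le n}w_kb_ke_k$. Let $R_w$ be the closed box with center $p_w$ and half-width $\sum_{k>n,\,k\equiv i}b_k$ in direction $e_i$.

The *edge* of a nonempty word $w$ runs from $p_{w_1\dots w_{n-1}}$ to $p_w$. The edge of the empty word, called the *stem*, is a segment of any length in direction $e_0$ that ends at $0$. The closure of the union of the edges consists of the edges and a Cantor set, so it is nowhere dense.

We have $b_k>b_{k+d}+b_{k+2d}+\cdots$. Hence the two boxes $R_{w,\pm1}\subset R_w$ lie strictly on opposite sides of the hyperplane through $p_w$ orthogonal to $e_{n+1}$. As $d\ge2$, this hyperplane contains the edge of $w$. It follows that:

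(T1) The edge of $w$ has positive distance from the union of the boxes $R_{w'}$ for which $w'$ is not a prefix of $w$.

Let $\beta$ be the word consisting of $d$ letters $1$ followed by $d$ letters $-1$. In each direction the two margins of $R_{w\beta}$ in $R_w$ are $2b_k$ and $2b_{k+d}$, for some $k\le|w|+d$. Therefore:

(T2) $R_w$ contains the $2^{-|w|/d-1}$-neighborhood of $R_{w\beta}$.

*Step 2: attaching copies.* A *site* is a pair $(w,\tau)$ with $\tau\in(0,1]$ a dyadic rational, or the pair $(\emptyset,0)$. Its position is the point at fraction $\tau$ along the edge of $w$.

We construct similar copies $T_0,T_1,\dots$ of the model, with ratios $\sigma_0=1,\sigma_1,\dots$ and boxes $R^\nu_w$. For $\nu\ge1$ the stem of $T_\nu$ starts at a site of an earlier copy. By a diagonal enumeration, every site of every copy receives exactly one copy.

The boxes *above* the edge of $w$ in $T_\nu$ are the $R^\nu_{w'}$ with $w'$ a prefix of $w$, together with the boxes above the edge to which $T_\nu$ is attached. We maintain the condition that each edge has positive distance from the union of the existing boxes that are not above it.

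To attach $T_\nu$ at a point $q$ of an edge, take a ball about $q$ of radius at most $2^{-\nu}$, at positive distance from the boxes not above that edge. Inside it choose a closed ball disjoint from the closure of all earlier edges. Place $R^\nu_\emptyset$ in this smaller ball, oriented so that the stem can start at $q$. By (T1) the condition is preserved. Thus $\sigma_\nu\to0$, and:

(T3) An edge meets only boxes that are above it.

*Step 3: the map.* Put $W=4^{d+3}$ and $O_0=K$. We define open sets $O_\nu\subset K$ inductively, so that the measures
$$\mu_\nu=W^\nu\sigma_\nu^{-d}\,\mu|_{O_\nu}$$
have total mass at most 1. Suppose that $O_\nu$ is given. For $x\in O_\nu$ put
$$J(x)=[\mu_\nu\{t<t(x)\},\ \mu_\nu\{t\le t(x)\}].$$
Let $J_w\subset[0,1]$ be the closed dyadic interval with binary address $w$. We give $x$ a *code*, an infinite word that represents a number in $J(x)$:

- If $J(x)$ is a point, the code is its first binary expansion.
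- Otherwise choose $w$ with $J_w\subset\operatorname{int}J(x)$ and $|J_w|\ge|J(x)|/4$, and use the code $w\beta\beta\cdots$.

The code is a Borel function of $x$. By Lusin's theorem it is continuous on a compact set $E\subset O_\nu$, with $\mu(O_\nu\setminus E)$ as small as we wish. Let $E_w$ be the compact set of points of $E$ whose code begins with $w$.

By induction on $|w|$ choose continuous functions $\psi_w:K\to[0,1]$, with $\psi_w=0$ if $E_w=\emptyset$, such that:

(a) $\psi_w=1$ near $E_w$, and $\operatorname{supp}\psi_\emptyset\subset O_\nu$. The supports of $\psi_{w,1}$ and $\psi_{w,-1}$ are disjoint and lie in the interior of $\{\psi_w=1\}$.

(b) $\operatorname{supp}\psi_w$ lies within distance $\min\{2^{-|w|},\omega(\sigma_\nu2^{-|w|/d})\}$ of $E_w$.

(c) Near $\mu$-almost every point, $\psi_w$ is constant with a dyadic value. For each dyadic $\tau\in(0,1]$, the measure of $\{\psi_w=\tau\}\setminus E_w$ is below a positive bound prescribed in advance.

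To obtain these, take $\psi_w=\chi(\operatorname{dist}(\cdot,E_w))$ for a nonincreasing Cantor-type function $\chi$. Masses in this paragraph refer to the distribution of $\operatorname{dist}(\cdot,E_w)$ under $\mu$. Set $\chi=1$ on $[0,r']$ and $\chi=0$ on $[r'',\infty)$, where $0<r'<r''$ are not atoms. Take $r''$ so small that (a) and (b) hold and the mass of $(0,r'')$ is below the bounds for $\tau=1$ and $\tau=\frac12$. At stage $k$, insert in each remaining open gap a closed plateau, carrying the appropriate odd multiple of $2^{-k}$, whose endpoints are not atoms. Make these plateaus so wide that the gaps left over have total mass below $2^{-k}$ and below all bounds of stage $k+1$. The monotone extension has dense range, so it is continuous, and (c) holds.

Suppose that $T_{\nu'}$ is attached to the site $(w,\tau)$ of $T_\nu$. Let $O_{\nu'}$ be the set of points of $O_\nu$ near which $\psi_w=\tau$ and $\psi_{w,\pm1}=0$. These open sets are pairwise disjoint. By (b) and (c) they cover almost all of $O_\nu\setminus E$. We choose $E$ and the bounds in (c) so that $\mu(O_{\nu'})\le\sigma_{\nu'}^dW^{-\nu'}$, which continues the induction. A superscript $\nu$ will indicate the copy to which $E_w$ or $\psi_w$ belongs.

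Let $g_\nu$ be the sum over $w$ of $\psi^\nu_w$ times the vector of the edge of $w$ in $T_\nu$. By (a), at each point the words with $\psi_w^\nu>0$ form a chain, and the value is 1 on every word of the chain that has a successor. So $g_\nu$ is continuous and vanishes off $O_\nu$, and $|g_\nu|\le2^{-\nu}$ for $\nu\ge1$. Define $g=q_0+\sum_\nu g_\nu$, where $q_0$ is the initial point of the stem of $T_0$.

The sets $O_\nu$ that contain $x$ correspond to a chain of attachments. Hence $g(x)$ is a limit of points on edges with the following property: if $R_w^\nu$, $w\ne\emptyset$, is above the edge, then $\psi_w^\nu(x)>0$. By (T3),
$$g(x)\in\operatorname{int}R^\nu_w,\ w\ne\emptyset\ \Longrightarrow\ x\in\operatorname{supp}\psi_w^\nu. \tag{3.1}$$
Also $g(E_w^\nu)\subset R_w^\nu$.

*Step 4: verification.* Let $\mu(K_I)\ge\delta^d$. The inequality $W^\nu\mu(K_I\cap O_\nu)\ge\delta^d$ holds for $\nu=0$, and it forces $\sigma_\nu\ge\delta$. Fix the largest $\nu$ for which it holds, and put $a=(\delta/\sigma_\nu)^d$. Then $\mu_\nu(K_I)\ge a$. By maximality of $\nu$,
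$$\mu_\nu(K_I\setminus E)\le W^\nu\sigma_\nu^{-d}\sum_{\nu'>\nu}\delta^dW^{-\nu'}=\frac a{W-1}. \tag{3.2}$$

Let $J$ be the closed interval of length $\mu_\nu(K_I)$ whose left endpoint is the $\mu_\nu$-measure of the points $x$ with $t(x)$ below $I$. If $J(x)$ meets $\operatorname{int}J$, then $x\in K_I$ and $J(x)\subset J$.

Choose $w$ with $J_w\subset\operatorname{int}J$ and $a/4\le|J_w|<a/2$. Put $\ell=|J_{w\beta}|\ge4^{-d-1}a$. The points $x$ for which $J(x)$ meets the middle half of $J_{w\beta}$ lie in $K_I$. They have $\mu_\nu$-measure at least $\ell/2$, as the quantile function of $t_*\mu_\nu$ shows. Since $\ell/2>a/(W-1)$, (3.2) shows that one of them, $z$, lies in $E$.

If $|J(z)|<\ell/4$, then $J(z)\subset\operatorname{int}J_{w\beta}$, so the code of $z$ begins with $w\beta$. Otherwise the code is $w'\beta\beta\cdots$, with $J_{w'}\subset\operatorname{int}J$ and $|J_{w'}|\ge\ell/16$. In that case replace $w$ by the shortest of the words $w',w'\beta,w'\beta\beta,\dots$ whose interval has length at most $a$. In both cases
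$$z\in E_{w\beta},\qquad J_w\subset\operatorname{int}J,\qquad4^{-d-3}a\le2^{-|w|}\le a .$$
Thus $w\neq\emptyset$, $E_w\subset K_I$, and $\delta/32\le\sigma_\nu2^{-|w|/d}\le\delta$.

If $|g(x)-g(z)|<\delta/64$, then $g(x)\in\operatorname{int}R_w^\nu$ by (T2). By (3.1) and (b), $\operatorname{dist}(x,K_I)\le\omega(\delta)$. □

**Theorem 3.1:** *Let $K\subset V$ be nonempty and compact, and let $\omega$ be a modulus. The following are equivalent.*

(1) *There are $F\in M$ and $A>0$ such that $S(F)=K$ and $\omega_F(\delta)\le A\omega(A\delta)$ for all small $\delta$.*

(2) *There are a finite Borel measure $\mu$ on $K$ and $A>0$ such that $\mu(B(x,A\omega(A\delta)))\ge\delta^{m-1}$ for all small $\delta$ and all $x\in K$.*

*Suppose that these hold. If $\omega(\delta)\ge c\delta$ for small $\delta$, then (1) holds with a Lipschitz $F$. If $m\ge3$, then (1) holds with a single-valued continuous $F$.*

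**Proof:** Theorem 2.1 shows that (1) implies (2).

Assume (2). After rescaling $\omega$ and its argument, we may suppose that $\mu$ is a probability measure and that $\mu(B(x,\omega(\delta)))\ge\delta^d$ for $x\in K$ and $\delta\le\delta_0$. Choose a continuous strictly increasing $\theta$ with $\theta(0)=0$ and $\theta(\omega(\delta))\ge\delta$ for $\delta\le\delta_0$. If $\omega(\delta)\ge c\delta$ on this range, take $\theta$ linear. By Lemma 3.1, each $x\in K$ and $\delta\le\delta_0$ have a closed interval $I$ with
$$\mu(K_I)\ge\delta^d,\qquad K_I\subset\pi(I\cap\Sigma)\subset B(x,70\omega(\delta)). \tag{3.3}$$

It suffices to construct $F\in M$ and $c\in(0,1]$ with the following two properties.

(i) $u_F(x,s)\ge\varphi_F(s)+\theta(\operatorname{dist}(x,K))$ for all $x\in V$ and $s\in H$.

(ii) For all $x\in K$ and $\delta\le\delta_0$ there is $s$ with $\Gamma_F(s,c\delta)\subset B(x,72\omega(\delta))$.

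Indeed, (i) gives $S(F)\subset K$, and (ii) shows that the closed set $S(F)$ is dense in $K$. Lemma 2.1(2) then gives $\omega_F(c\delta/2)\le72\omega(\delta)$.

*Set-valued construction.* Let $Q=[0,1)^d\subset H$. Interleaving binary digits gives a map $\iota:Q\to[0,1)$ that sends each half-open dyadic cube into the corresponding $2^d$-adic interval. Let $\zeta:[0,1)\to\Sigma$ be the quantile function of $t_*\mu$, and put $\gamma=\pi\circ\zeta\circ\iota$. Define
$$v(x,s)=\inf_{s'\in Q}\{\kappa|s-s'|+\theta(\operatorname{dist}(x,\gamma(s')))\},\qquad F(x)=\{s+v(x,s)e:s\in\overline Q\}.$$
Then $F\in M$, and $F$ is Lipschitz if $\theta$ is linear.

Since $v(\gamma(s),s)=0$ for $s\in Q$, the compact set $F(K)$ contains $\overline Q$. Together with $v(x,s)\ge\theta(\operatorname{dist}(x,K))$, this gives (i). Since $v$ is $\kappa$-Lipschitz in $s$, we have $u_F(x,s)=v(x,s)$ and $\varphi_F(s)=0$ for $s\in Q$.

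For $I$ as in (3.3), the set $\zeta^{-1}(I)$ contains an open interval of length $\delta^d$. So $\gamma$ maps some dyadic cube of side at least $\delta/4$ into $B(x,70\omega(\delta))$. Let $s$ be the center of that cube. If $v(z,s)<\kappa\delta/8$, then $\operatorname{dist}(z,\gamma(s'))\le\omega(\delta)$ for some $s'$ in the cube. Hence (ii) holds with $c=\kappa/9$.

*Single-valued construction for $m\ge3$.* Extend the map $g$ of Lemma 3.2 continuously to $X$. Let $\theta_1$ be a continuous modulus of continuity of this extension, and put
$$F(x)=\{g(x)+(\theta+\theta_1)(\operatorname{dist}(x,K))\,e\}.$$
If $\bar x\in K$ is a point nearest to $x$, then
$$u_F(x,s)\ge u_F(\bar x,s)+\theta(\operatorname{dist}(x,K))\ge\kappa|g(\bar x)-s|+\theta(\operatorname{dist}(x,K)).$$
The first inequality gives (i).

For (ii), take $I$ from (3.3), $z$ from Lemma 3.2, and $s=g(z)$. Then $\varphi_F(s)=0$. If $u_F(x',s)<\kappa\delta/64$, then $x'$ is within $\omega(\delta)$ of a point of $K$ that is within $\omega(\delta)$ of $K_I$. Hence (ii) holds with $c=\kappa/65$. □

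**Corollary 3.1:** *Let $K\subset V$ be nonempty and compact.*

(1) *$K=S(F)$ for some essential $F\in M$, which can be taken single-valued if $m\ge3$.*

(2) *The supremum of the exponents $\alpha$ for which some $F\in M$ has $S(F)=K$ and $\omega_F(\delta)=O(\delta^\alpha)$ is $(m-1)/\overline{\dim}_{\rm M}K$. Here $\overline{\dim}_{\rm M}$ is the upper Minkowski dimension, $1/0=\infty$ and $1/\infty=0$.*

(3) *If $K$ is a convex body in $\mathbb R^n$, the exponent $(m-1)/n$ is attained.*

**Proof:** (1) Take a probability measure $\mu$ with support $K$. By compactness, $\inf_{x\in K}\mu(B(x,r))>0$ for every $r>0$. So condition (2) of Theorem 3.1 holds for some modulus.

(2) For $\omega(\delta)=\delta^\alpha$ the condition reads $\mu(B(x,r))\ge cr^{d/\alpha}$. By Falconer, Fraser and Käenmäki [5, Theorem 2.1], $\overline{\dim}_{\rm M}K$ is the infimum of the $s$ for which some finite measure on $K$ satisfies $\mu(B(x,r))\ge cr^s$ for all $x\in K$ and $0<r<1$.

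(3) Use Lebesgue measure on $K$. □

The next two examples show that the measure in Theorem 3.1 cannot be replaced by packing numbers, and that the restriction $m\ge3$ is needed.

**Example 3.1:** Let $V=[0,1]$ and $K=\{0\}\cup\{2^{-j}+i4^{-j}:j\ge1,\ 0\le i<2^j\}$. Then $N(K,r)\le Ar^{-1/2}$ for $r\le1$. A measure with $\mu(B(x,r))\ge cr^{1/2}$ would give each of the $2^j$ points of the $j$-th block mass at least a constant times $2^{-j}$, so it would be infinite. Thus the critical exponent $2(m-1)$ is not attained.

**Example 3.2:** Let $m=2$, and let $f$ be single-valued with $S(f)=[0,1]^n$, $n\ge2$. Then $S(f)$ is not stable.

Indeed, on $S(f)$ the real function $Pf$ determines $f$, because two weakly efficient values cannot differ by a positive multiple of $e$. So each $\Gamma_f(s)$ is a union of fibres of $Pf|_{S(f)}$. If $S(f)$ were stable, Lemma 2.1(1) would put a whole fibre in each of three small disjoint balls in the interior of the cube. The middle one of the three values is also attained on the connected complement of its ball, a contradiction.

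## 4 Weakly Efficient Solution Set of a Cone-Convex Problem

In this section $X=V$ is a convex body in $\mathbb R^n$ and $n\ge m$. After a similarity, $0\in V$ and $\operatorname{diam}V\le1$. Perturbations still range over all of $M$.

**Definition 4.1:** A map $F\in M$ is $C$-convex if $\tau F(x)+(1-\tau)F(z)\subset F(\tau x+(1-\tau)z)+C$ for all $x,z\in V$ and $\tau\in[0,1]$.

Fix such an $F$, and omit it from the notation $u,\varphi,\Gamma$. Then $u$ is jointly convex, and $\varphi$ is convex and 1-Lipschitz. Write $\Gamma(Z)=\bigcup_{s\in Z}\Gamma(s)$ and $\Phi(s)=\varphi(s)+|s|^2/2$. For $0<\Delta\le1$ put
$$E(s,\Delta)=\{h\in H:\Phi(s+h)+\Phi(s-h)-2\Phi(s)\le\Delta\},\qquad\lambda(s,\Delta)=\frac{\Delta^{d/2}}{|E(s,\Delta)|},$$
where $|\cdot|$ denotes volume. The set $E(s,\Delta)$ is a symmetric convex body in $B(0,\sqrt\Delta)$, so $\lambda\ge c$.

These sets are a functional form of Macbeath regions [11]. The idea of controlling small regions by polarity comes from Arya, Arya, da Fonseca and Mount [1]. We need a version for all depths $\Delta$ at once.

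**Lemma 4.1:** *For every $L>0$, any finite union of sets $s+E(s,\Delta)$ with $s\in PF(V)$, $0<\Delta\le1$ and $\lambda(s,\Delta)\ge L$ has volume at most $AL^{-2}$.*

**Proof:** The approximate subdifferential
$$\partial_\Delta\Phi(s)=\{p:\Phi(s+h)\ge\Phi(s)+\langle p,h\rangle-\Delta\ \text{ for all }h\}$$
is a convex body lying in a fixed ball. Its support function at $h$ is $\inf_{\tau>0}(\Phi(s+\tau h)-\Phi(s)+\Delta)/\tau$; see [7, Section XI.2]. By John's theorem there are a point $p$ and an ellipsoid $Z$ centered at 0 with
$$p+Z\subset\partial_\Delta\Phi(s)\subset p+dZ.$$

Suppose that the values of the support function at $h$ and $-h$ have sum less than $\Delta$. Subtract from $\Phi$ a supporting affine function at $s$, obtaining $\tilde\Phi\ge0=\tilde\Phi(s)$. There are $\tau_\pm>0$ with
$$\sum_\pm\frac{\tilde\Phi(s\pm\tau_\pm h)+\Delta}{\tau_\pm}<\Delta .$$
Hence $\tau_\pm>1$, and convexity gives $h\in E(s,\Delta)$. Thus $E(s,\Delta)\supset\frac\Delta{2d}Z^\circ$, where $Z^\circ$ is the polar of $Z$. Since $|Z||Z^\circ|$ is a constant,
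$$|Z|\ge c\Delta^d/|E(s,\Delta)|\ge cL\Delta^{d/2}. \tag{4.1}$$

If $h\in E(s,\Delta)$ and $q\in\partial_\Delta\Phi(s)$, then $\Phi(s+h)-\Phi(s)-\langle q,h\rangle\le2\Delta$. It follows that $q\in\partial_{3\Delta}\Phi(s+h)$.

Go through the given family in order of decreasing $\Delta$. Select a member if its set $p+Z/2$ is disjoint from those already selected. For every member there are then a selected member $(s',\Delta',p',Z')$ with $\Delta'\ge\Delta$ and a point $q\in(p+Z/2)\cap(p'+Z'/2)$. For $\sigma\in s+E(s,\Delta)$ we have
$$q\in\partial_{3\Delta'}\Phi(\sigma),\qquad q+Z'/2\subset\partial_{\Delta'}\Phi(s').$$
Adding the two subgradient inequalities gives $\langle y,\sigma-s'\rangle\le8\Delta'$ for all $y\in Z'$.

So the union is covered by the selected sets $s'+8\Delta'Z'^\circ$. By (4.1), each has volume $A\Delta'^d/|Z'|\le AL^{-2}|Z'|$. The sets $p'+Z'/2$ are disjoint and lie in a fixed ball, so $\sum|Z'|\le A$. □

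**Lemma 4.2:** *Let $x\in\Gamma(s)$, $0<r\le D\le1$, $0<\eta\le1$ and $E=E(s,\eta D)$. Suppose that $\Gamma(s,\eta r)\subset B(x,r)$ and $\Gamma(s+E)\subset B(x,D)$. Then*
$$\Gamma(s+\tau E)\subset B(x,3\tau D)\qquad(r/D\le\tau\le1).$$

**Proof:** Let $h\in E$, $z\in\Gamma(s+\tau h)$ and $z'\in\Gamma(s-h)$. Put $\bar z=(z+\tau z')/(1+\tau)$. By convexity,
$$u(\bar z,s)\le\frac{(1-\tau)\varphi(s)+\tau\varphi(s+h)+\tau\varphi(s-h)}{1+\tau}\le\varphi(s)+\tau\eta D .$$
Hence $x+\frac r{\tau D}(\bar z-x)\in\Gamma(s,\eta r)$, and so $|\bar z-x|\le\tau D$. Therefore
$$|z-x|\le(1+\tau)|\bar z-x|+\tau|z'-x|\le3\tau D.\qquad\square$$

**Lemma 4.3:** *Let $\alpha>0$ and $\eta_j=2^{-j}$. For $j$ in a set of positive integers, let $r_j\le\eta_j^\alpha$ be a power of two with $\omega_F(2\eta_jr_j)<r_j/2$. Then*
$$\sum_jN(S(F),8r_j)\,r_j^d\,\eta_j^{d/2}<\infty .$$

**Proof:** At level $j$ take $N(S(F),8r_j)$ points of $S(F)$ with mutual distances at least $8r_j$. Apply Lemma 2.1(1) to each of them with radius $r_j/2$. This gives pairs $(s,x)$ with
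$$s\in PF(V),\qquad x\in\Gamma(s),\qquad\Gamma(s,\eta_jr_j)\subset B(x,r_j).$$
The points $x$ of level $j$ have mutual distances at least $7r_j$.

For each pair let $D$ be the least power of two in $[r_j,1]$ for which $\Gamma(s+E(s,\eta_jD))\subset B(x,D)$. The value $D=1$ always qualifies. Put
$$E=E(s,\eta_jD),\qquad\lambda=\lambda(s,\eta_jD),\qquad R=s+(r_j/D)E,$$
and call $R$ the *cell* of the pair. Lemma 4.2 gives $\Gamma(R)\subset B(x,3r_j)$, so the cells of one level are disjoint. Moreover,
$$r_j^d\eta_j^{d/2}=\lambda D^{d/2}|R|. \tag{4.2}$$

Say that a cell has *type* $(k,l)$ if $2^k\le\lambda<2^{k+1}$ and $D=2^{-l}$. Here $k$ is bounded below and $l\ge0$. We claim that no point lies in more than $A(1+|k|+l)$ cells of type $(k,l)$.

At most $(l+5)/\alpha$ levels have $r_j>D/24$. Consider two intersecting cells of this type, at levels $j<i$ with $r_j,r_i\le D/24$, and label their data by $j$ and $i$. The symmetric convex set $E_j$ lies in $B(0,\sqrt{\eta_jD})$ and has volume at least $2^{-k-1}(\eta_jD)^{d/2}$. So it contains $B(0,c2^{-k}\sqrt{\eta_jD})$. The set $s_i+E_i$ meets $R_j$ and has diameter at most $2\sqrt{\eta_iD}$. Hence
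$$s_i+E_i\subset s_j+\Big(\tfrac1{24}+A2^{k-(i-j)/2}\Big)E_j .$$
If the coefficient were at most $1/12$, Lemma 4.2 would give $\Gamma(s_i+E_i)\subset B(x_j,D/4)$. Since $x_i\in\Gamma(s_i)$, this ball lies in $B(x_i,D/2)$. As $E(s_i,\eta_iD/2)\subset E_i$ and $D/2\ge r_i$, this contradicts the minimality of $D$ at level $i$. Thus $i-j\le2k+A$, and the claim follows.

By the claim and Lemma 4.1, the cells of type $(k,l)$ have total volume at most $A(1+|k|+l)4^{-k}$. By (4.2), the series is at most
$$A\sum_{k,l}(1+|k|+l)\,2^{-k}2^{-ld/2}<\infty.\qquad\square$$

For a positive nondecreasing function $\omega$ put
$$\mathcal I(\omega)=\int_0^1\frac{\delta^{(m-1)/2}}{\omega(\delta)^{\,n-(m-1)/2}}\,\frac{d\delta}\delta .$$

**Theorem 4.1:** *Let $X=V$ be a convex body in $\mathbb R^n$, where $n\ge m\ge2$.*

(1) *If $F\in M$ is $C$-convex and $S(F)$ has positive Lebesgue measure, then $\mathcal I(\omega_F)<\infty$.*

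(2) *If $\omega$ is a modulus with $\mathcal I(\omega)<\infty$, then there is a Lipschitz $F\in M$ with convex graph such that $S(F)=V$ and $\omega_F(\delta)\le\omega(\delta)$ for all small $\delta$.*

**Proof:** (1) By Corollary 2.1, $\omega_F(\delta)\ge c\delta^{d/n}$. We may assume that $\omega_F(0+)=0$, since otherwise the integral clearly converges.

For each small power of two $\delta$, choose a power of two $r$ with $2\omega_F(2\delta)<r\le4\omega_F(2\delta)$, and put $\eta=\delta/r$. Different $\delta$ give different pairs $(\eta,r)$. Both $r$ and $\eta$ tend to 0 with $\delta$, because $n>d$. The integral over $[2\delta,4\delta]$ is at most $A\eta^{d/2}r^{d-n}$, so it suffices to sum these terms.

Put $\alpha=d/(2n)$. For fixed $\eta$, the terms with $r>\eta^\alpha$ have sum at most
$$A\eta^{d/2-\alpha(n-d)}=A\eta^{d^2/(2n)},$$
which is summable over $\eta$. The remaining terms with $\eta=2^{-j}$ are finite in number, and their sum is at most twice the term with the least $r$. Call this value $r_j$. Since $N(S(F),8r_j)\ge cr_j^{-n}$, Lemma 4.3 gives $\sum_j\eta_j^{d/2}r_j^{d-n}<\infty$.

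(2) Write $\mathbb R^n=H\times\mathbb R^{n-d}$. Put $\delta_k=2^{-k}$ and $r_k=\omega(\delta_k)/3$. For each $k\ge k_0$ take an $r_k$-net of the unit ball of $\mathbb R^{n-d}$ with at most $Ar_k^{d-n}$ points. List the points of all these nets as $c_1,c_2,\dots$, and give each point $c_i$ of the $k$-th net the size $\ell_i=(4\delta_k/r_k)^{1/2}$. Then
$$\sum_i\ell_i^d\le A\sum_{k\ge k_0}\delta_k^{d/2}\omega(\delta_k)^{d/2-n}.$$
Since $\mathcal I(\omega)<\infty$, this sum is as small as we wish for large $k_0$.

We can therefore place balls $B(s_i,4\ell_i)$ with disjoint interiors in $Q=B(0,\kappa/3)\subset H$. To do so, round each $8\ell_i$ up to a power of two, and pack dyadic cubes of these sides into a fixed cube in order of decreasing size.

Define $a_i(s)=((s-s_i)/\ell_i,\ c_i)\in\mathbb R^n$ and
$$v(x,s)=\sup_i\big\{|s|^2-|s-s_i|^2+\ell_i^2\,|x-a_i(s)|\big\}.$$
Each term is jointly convex and 1-Lipschitz in $x$. It is Lipschitz in $s$ with constant $2|s_i|+\ell_i\le\kappa$. Hence
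$$F(x)=\Big\{s+\tau e:\ s\in Q,\ v(x,s)\le\tau\le\max_{V\times Q}v\Big\}$$
is Lipschitz with convex graph, and $u_F=v$ on $V\times Q$.

Let $x\in V$, $|s-s_i|\le\ell_i$ and $j\ne i$. Then $b=|s-s_j|\ge4\ell_j+3\ell_i$. So the $j$-th term is at most
$$|s|^2-b^2+2\ell_j^2+\ell_jb\le|s|^2-\tfrac58b^2\le|s|^2-\ell_i^2 .$$
Thus the $i$-th term attains the supremum on $V\times B(s_i,\ell_i)$.

Given $x=(x',x'')\in V$ and $k\ge k_0$, choose $c_i$ in the $k$-th net with $|c_i-x''|\le r_k$, and put $s=s_i+\ell_ix'$. Then $|x-a_i(s)|\le r_k$, and $u_F(z,s)$ equals $\ell_i^2|z-a_i(s)|$ plus a term independent of $z$. Since $4\delta_k=\ell_i^2r_k$,
$$\Gamma_F(s,4\delta_k)\subset B(a_i(s),2r_k)\subset B(x,\omega(\delta_k)).$$
Hence $S(F)$ is dense in $V$, and so $S(F)=V$. Lemma 2.1(2) gives $\omega_F(2\delta_k)\le\omega(\delta_k)$. By monotonicity, $\omega_F(\delta)\le\omega(\delta)$ for all small $\delta$. □

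**Corollary 4.1:** *In the setting of Theorem 4.1, a $C$-convex $F\in M$ with $S(F)$ of positive measure and $\omega_F(\delta)=O(\delta^\alpha)$ exists if and only if*
$$\alpha<\frac{m-1}{2n-m+1}.$$

**Proof:** A map with convex graph is $C$-convex. For $\alpha>0$, the integral $\mathcal I(\delta^\alpha)$ is finite exactly when $\alpha(n-d/2)<d/2$. □

**Example 4.1:** Let $m=2$ and $X=V=[0,1]^2$, and consider problems with $S(F)=V$.

- No single-valued problem is stable, by Example 3.2.
- Some Lipschitz set-valued problem has $\omega_F(\delta)=O(\delta^{1/2})$, and no problem has $\omega_F(\delta)=o(\delta^{1/2})$, by Theorem 3.1 and Corollary 2.1.
- A $C$-convex problem with $\omega_F(\delta)=O(\delta^{1/3}\log^b(1/\delta))$ exists if and only if $b>2/3$, by Theorem 4.1.
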